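# A corroborated neighborhood rule for adaptive transfer learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a classifier for transfer learning under posterior drift that attains the minimax rate without knowing the smoothness of the target, its margin exponent, or the quality of any source. Earlier adaptive classifiers lose a logarithmic factor. Ours loses only a constant, needs no target sample for validation, and allows the number of sources to grow like a small power of the sample size.

The result uses the form of the margin condition that counts points where the two labels are equally likely. Under the other common form, which exempts such points, we prove that adaptation costs the full logarithmic factor, although the minimax rate is the same. Our classifier attains that rate too.

## 1 Introduction

We describe a rule that classifies a query by examining neighborhoods of many sizes. A neighborhood raises an *alarm* for a label if that label has a clear majority in it. The threshold may be as low as a constant, so many alarms are false. An alarm is therefore accepted only if it is *corroborated*: every larger ball around it must contain more alarms of the same kind than noise would explain. The prediction comes from the smallest neighborhood with a corroborated alarm.

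We analyze this rule in the posterior drift model of Cai and Wei [CW21]. The learner has samples from several source distributions and a possibly empty sample from the target. The sources agree with the target about the better label, but the strength of their preference is unknown and need not vary smoothly. Cai and Wei found the minimax rate. They also gave an adaptive classifier that attains it with every sample size divided by $\ln N$, where $N$ is the total number of points. To our knowledge, it has remained open whether this loss is necessary.

The answer depends on how the margin condition treats *ties*, the points where the target has no preference.

- If ties count toward the margin, adaptation costs only a constant (Theorem 1). This holds throughout the usual parameter range, apart from one endpoint where it can fail.
- If ties are exempt and the margin exponent is positive, the loss of $\ln N$ is exactly right (Theorems 2 and 4).

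The logarithm arises as follows. A small neighborhood must be able to overrule a large one, since the better label may really change there. If neighborhoods are judged one at a time, false alarms must then be polynomially rare, which forces a threshold of order $\sqrt{\ln N}$. But when ties count, most points that are hard to classify lie in clusters, and a weak true alarm usually has company. When ties are exempt, the hard points can be scattered, and nothing corroborates them.

### 1.1 Relation to other work on adaptation

For a single distribution, adaptation can be achieved by aggregating classifiers on held-out data [Lec07]. In transfer learning there may be no target data to hold out, and the source risk can weight errors very differently from the target risk. The adaptive procedures for posterior drift [CW21, LLS20], for its generalization in [RCS21], and for covariate shift [KM21] all have logarithmic factors in their guarantees. In a related model with very many small sources, the minimax rate cannot be attained adaptively [HK22].

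Predicting from the smallest neighborhood with a significant label bias is a technique of [BDFM19, CW21, KM21], related to Lepski's method [Lep90]. We keep it and change the test of significance. Sharing evidence between neighbors is how block thresholding removes logarithms in regression [HKP98, Cai99]. Estimating the number of false alarms from the inconclusive statistics is familiar from multiple testing [Sto02]. Our lower bound for adaptation is a constrained risk argument in the manner of [Lep90, BL96], applied to two different targets that share almost the same source.

**Organization.** Section 2 fixes the model and Section 3 defines the classifier. Section 4 states its rates, and Section 5 states the limits of adaptation. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Setup

Let $P_0,\dots,P_m$ be distributions on $[0,1]^d\times\{\pm1\}$, of which $P_0$ is the target. Write $\mu_i$ for the marginal of $P_i$ and $\eta_i(x)=\mathbb E_{P_i}(Y\mid X=x)$. We observe $n_i\ge0$ independent draws from each $P_i$, with $N=\sum_i n_i\ge3$. The excess risk of a classifier $g$ is
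$$\mathcal E(g)=\int|\eta_0|\,\mathbf 1\{g\ne\operatorname{sign}\eta_0\}\,d\mu_0 .$$

Distances are in the sup norm, and $B(x,u)$ is the closed ball. The parameters are $A\ge1$, $\beta\in(0,1]$, $\alpha\in[0,d/\beta]$, and exponents $\gamma_0=1,\gamma_1,\dots,\gamma_m$ in an interval $[\underline\gamma,\bar\gamma]\subset(0,\infty)$. We assume the following.

- **Support.** The $\mu_i$ have a common support $\Omega$. For $x\in\Omega$ and $0<u\le1$, we have $\mu_i(B(x,u))\ge u^d/A$ and $\mu_0(B(x,u))\le Au^d$.
- **Smoothness.** On $\Omega$, $|\eta_0(x)-\eta_0(x')|\le A\|x-x'\|^\beta$.
- **Relative signal.** On $\Omega$, $\eta_i\eta_0\ge0$ and $|\eta_i|\ge|\eta_0|^{\gamma_i}/A$.

The support condition follows from the strong density assumption of [CW21]. The two forms of the margin condition require, for all $t>0$,
$$\text{(M)}\quad \mu_0(|\eta_0|\le t)\le At^\alpha,\qquad\qquad \text{(M}_0)\quad \mu_0(0<|\eta_0|\le t)\le At^\alpha .$$
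The first appears in [Tsy04] and the weaker second one in [AT07].

For $1\le\lambda\le N$, define $r_\lambda\in(0,1]$ by
$$\sum_{i=0}^m n_i\,r_\lambda^{\,d+2\beta\gamma_i}=\lambda .$$
For fixed $m$, the minimax rate of [CW21] is of order $r_1^{\beta(1+\alpha)}$, and their adaptive rate is of order $r_{\ln N}^{\beta(1+\alpha)}$. With one source, for instance,
$$r_1^{\beta(1+\alpha)}\asymp\Big(n_0+n_1^{\frac{2\beta+d}{2\gamma_1\beta+d}}\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}} .$$

## 3 The corroborated neighborhood algorithm

Independent fair coins assign each training point to a *pilot* half or a *main* half. Put $J=\lceil\log_2N\rceil$, and let
$$\mathcal G=\{0,2^{-J},\dots,\tfrac12,1\}^{m+1}$$
be the set of candidate weightings of the samples. The following objects are built separately at each *scale* $j=0,\dots,J$.

**Centers.** Using only the locations of the training points, choose a maximal subset $\mathcal C_j$ of them with pairwise distances greater than $2^{-j}$. The *window* of $b\in\mathcal C_j$ is $B(b,2^{-j-1})$, so windows are disjoint. A query is *served* by its nearest center, provided that center is within distance $2^{1-j}$.

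**Statistics.** For $w\in\mathcal G$, let
$$Z_b(w)=\frac{\sum w_iY}{\sqrt{\sum w_i^2}} .$$
The sums run over the main points in the window of $b$, the index $i$ is the sample from which the point came, and $0/0=0$. Define $Z'_b(w)$ likewise from the pilot points.

**Weights.** Order $\mathcal G$ greedily as $w^1,w^2,\dots$, taking $w^q$ to be an unused vector that minimizes
$$F(q)=\sum_{b\in\mathcal C_j}\ \min_{p\le q}e^{-|Z'_b(w^p)|}.$$
For an integer *level* $h\ge3$, let $\mathcal G_h$ consist of the first $\min(\lfloor e^{5h}\rfloor,|\mathcal G|)$ vectors. Let $Z_{b,h}$ be a value of largest magnitude among $\{Z_b(w):w\in\mathcal G_h\}$. The center $b$ raises an *alarm* for $s\in\{\pm1\}$ at level $h$ if $sZ_{b,h}\ge4h$.

Evidence is scored by
$$\phi_h(v)=h^2\,\mathbf 1\{v\ge4h\}-e^{-h^2-|v|}.$$
An alarm earns a reward and an inconclusive statistic incurs a small charge. A statistic that strongly favors the opposite label costs almost nothing.

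> **The classifier $\hat g$.**
>
> A label $s$ is *corroborated* at $b\in\mathcal C_j$ if there is a level $h\ge3$ such that, for every $k=0,\dots,j$,
> $$\sum_{b'\in\mathcal C_j\cap B(b,2^{k-j})}\phi_h(sZ_{b',h})\ \ge\ \frac{h^2}{2}+\min(k^2,\,3\ln N).\tag{1}$$
> To predict at $x$:
> - Find the largest $j$ at which $x$ is served by a center with a corroborated label.
> - Return such a label. If there is no such $j$, return $+1$.

All remaining choices are made by any fixed convention. The classifier uses none of the model parameters. Only levels $h\le\sqrt N/4$ can raise alarms, so the running time is polynomial in $N$ and $|\mathcal G|$. It is polynomial in $N$ when $m=O(\ln N/\ln\ln N)$.

## 4 Rates of convergence

### 4.1 Adaptive upper bounds

The main result removes the logarithm.

**Theorem 1 (Adaptation at the minimax rate).** *Assume (M) and $\alpha\beta<d$. There are $c,C>0$, depending only on $d,A,\alpha,\beta,\underline\gamma,\bar\gamma$, such that whenever $m\le N^c$,*
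$$\mathbb E\,\mathcal E(\hat g)\le C\,r_1^{\beta(1+\alpha)} .$$

The constant does not depend on $m$. When $m$ grows, this rate can be polynomially faster than the rate that any one sample provides, which is why the weights are learned.

If ties are exempt, the same classifier recovers the guarantee of [CW21].

**Theorem 2 (Rate when ties are exempt).** *Assume (M$_0$) and $\alpha\beta\le d$. With a constant $C$ that may also depend on $m$,*
$$\mathbb E\,\mathcal E(\hat g)\le C\,r_{\ln N}^{\beta(1+\alpha)} .$$

### 4.2 A comparison with classifiers that know the parameters

The next bound is that of [CW21] for fixed $m$. We include its short, standard proof because we need it under (M) and uniformly in $m$.

**Theorem 3 (Minimax lower bound).** *Let $\alpha\beta\le d$, and let $A$ be large enough in terms of $d,\alpha,\beta$. Every learning rule has expected excess risk at least $c\,r_1^{\beta(1+\alpha)}$ on some instance satisfying (M). The constant $c>0$ does not depend on $m$ or the sample sizes.*

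In the setting of Theorem 1, knowing all the parameters therefore improves the worst-case risk by at most a constant factor.

## 5 When the logarithm is necessary

Take one source, with $n_1=n$. Fix $\alpha>0$ and two pairs $(\beta,\gamma)$ and $(\beta',\gamma')$, each consisting of a smoothness and a source exponent, with $\alpha\beta,\alpha\beta'\le d$. Let $\mathcal P$ and $\mathcal P'$ be the corresponding classes of instances.

**Theorem 4 (Price of adaptation).** *Suppose that either*

*(a) the classes are defined with (M$_0$), and $1-\dfrac{\alpha\beta}{d}<\dfrac{\gamma\beta}{\gamma'\beta'}<1$; or*

*(b) the classes are defined with (M), $\beta'=\beta=d/\alpha$, and $\gamma<\gamma'<1/2$.*

*If $A$ is large enough, there are $\delta,c>0$ such that for all large $n$, all $n_0\le n^\delta$, and every learning rule $g$,*
$$\sup_{\mathcal P'}\mathbb E\,\mathcal E(g)\le n^{\delta}\,n^{-\frac{\beta'(1+\alpha)}{2\gamma'\beta'+d}}
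\quad\Longrightarrow\quad
\sup_{\mathcal P}\mathbb E\,\mathcal E(g)\ge c\Big(\frac{\ln n}{n}\Big)^{\frac{\beta(1+\alpha)}{2\gamma\beta+d}} .$$

The rate on the right is that of Theorem 2. In part (a), the two pairs may be arbitrarily close and may differ in only one coordinate. A slight uncertainty about either the smoothness or the source thus forces the whole logarithmic loss.

Part (b) shows that the hypothesis $\alpha\beta<d$ cannot be dropped from Theorem 1. We do not determine the price under (M) at the endpoint $\alpha\beta=d$ when the source exponents are at least $1/2$.

## A Analysis of the classifier

We identify a critical scale and show two things. The wrong label is rarely corroborated at that scale or any finer one, and the right label is usually corroborated at that scale. Constants $c,C>0$ may change from line to line.

### A.1 Two deviation bounds

Call $T$ *sub-Gaussian* if $\mathbb Ee^{t(T-\mathbb ET)}\le e^{t^2/2}$ for all real $t$. Given the locations and coins, each $Z_b(w)$ and $Z'_b(w)$ is sub-Gaussian by Hoeffding's lemma. The first lemma says that the charge in $\phi_h$ pays for false alarms.

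**Lemma 5.** *Let $h\ge3$. Among at most $e^{5h}$ sub-Gaussian variables with nonpositive means, let $T$ be one of largest magnitude. Then $\mathbb Ee^{\phi_h(T)}\le1$.*

*Proof.* Let $-a$ be the smallest mean, and let $\xi$ be the largest absolute deviation of a variable from its mean. Then $\Pr(\xi\ge u)\le2e^{5h-u^2/2}$. Put $v=\max(4h,a/2)\ge12$.

If $T\ge4h$, then $\xi\ge T=|T|\ge a-\xi$, and so $\xi\ge v$. Also $|T|\le a+\xi$ always, and $\Pr(\xi\le4h)\ge1/2$. Using $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb Ee^{\phi_h(T)}\le1+e^{h^2}\Pr(T\ge4h)-\tfrac12\mathbb Ee^{-h^2-|T|}
\le1+2e^{h^2+5h-v^2/2}-\tfrac14e^{-h^2-a-4h}.$$
This is at most $1$, because for $v\ge12$,
$$2h^2+9h+a+\ln8\le v^2/8+17v/4+\ln8\le v^2/2 .\qquad\square$$

The second lemma compares the learned weights with any fixed weighting. Its proof combines the usual analysis of greedy covering with the symmetrization of [VC71].

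**Lemma 6.** *Fix a scale $j$, a level $h$, and $w^*\in\mathcal G$. Let $D$ be an event determined by the locations and coins, and unchanged when all coins are flipped. Write $\mathbb E_D[\cdot]=\mathbb E[\,\cdot\,\mathbf 1_D]$. For $S\subseteq\mathcal C_j$ determined by the locations, put $\Psi(S)=\mathbb E_D\sum_{b\in S}e^{-|Z_b(w^*)|}$. Then*
$$\mathbb E_D\sum_{b\in S}e^{-|Z_{b,h}|}\le4\Psi(S)+8e^{-5h}\Psi(\mathcal C_j)+\Lambda_h,$$
*where $\Lambda_h=0$ if $e^{5h}\ge|\mathcal G|$, and $\Lambda_h=4e^{5h}\ln|\mathcal G|$ otherwise.*

*Proof.* In the first case $w^*\in\mathcal G_h$, and the claim is immediate. Otherwise let $q=\lfloor e^{5h}\rfloor<|\mathcal G|$. Put
$$f_b^*=e^{-|Z'_b(w^*)|},\qquad f_b^{(p)}=\min_{p'\le p}e^{-|Z'_b(w^{p'})|},\qquad R_p=\sum_{b\in\mathcal C_j}\big(f_b^{(p)}-f_b^*\big)_+ .$$
The greedy choice gives $F(1)\le\sum_bf_b^*$ and $R_p\le F(p)-F(p+1)$. Since $R_p$ is nonincreasing, $qR_q\le\sum_bf_b^*$. By the symmetry between the two halves,
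$$\mathbb E_D\sum_{b\in S}f_b^{(q)}\le\Psi(S)+2e^{-5h}\Psi(\mathcal C_j).\tag{2}$$

To pass to the main half, condition on the labeled data, leaving only the coins random. Fix any $q$ vectors of $\mathcal G$. Let $f_b$ and $f'_b$ be the minima of $e^{-|Z_b(w)|}$ and $e^{-|Z'_b(w)|}$ over these vectors. The pairs $(f_b,f_b')$ are independent across $b$. Each pair is exchangeable, since flipping the coins in a window swaps its entries.

For $u,v\in[0,1]$ we have $e^{u/2-2v}+e^{v/2-2u}\le2$, by convexity and inspection of the four corners. Hence $\Delta=\sum_{b\in S}(f_b-4f'_b)$ satisfies $\mathbb Ee^{\Delta/2}\le1$.

There are at most $|\mathcal G|^q$ choices of the vectors. For the choice $\mathcal G_h$, Jensen's inequality therefore gives
$$\mathbb E\Delta_+\le2\ln(1+|\mathcal G|^q)\le\Lambda_h .$$
For this choice $f'_b=f_b^{(q)}$, so (2) completes the proof. $\square$

### A.2 The critical scale

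This subsection uses only (M$_0$). Take $\lambda=1$ for Theorem 1 and $\lambda=\ln N$ for Theorem 2. From the definition,
$$N^{-1/d}\le r_\lambda\le(\lambda/N)^{1/(d+2\bar\gamma)} .$$
Since $\beta(1+\alpha)\le1+d$, both claimed rates are at least $N^{-2}$. In particular, we may assume that $N$ exceeds a constant.

Choose $j_*\in\{0,\dots,J\}$ with $r:=2^{-j_*}\in[r_\lambda,2r_\lambda)$, and put $\kappa=\beta\underline\gamma$. Define $w^*\in\mathcal G$ by rounding each $r^{\beta\gamma_i}$ down. Then $(w_i^*)^2\ge(r^{2\beta\gamma_i}-N^{-2})/4$, so
$$\sum_in_ir^d(w_i^*)^2\ge\lambda/8 .$$

Let $D$ be the event that, for each half and every $x\in\Omega$, the sum of $(w_i^*)^2$ over that half's points in $B(x,r/2)$ is at least $c\lambda$. It suffices to check balls of radius $r/4$ around an $r/4$-net of $\Omega$. Each resulting sum has independent terms in $[0,r^{2\kappa}]$, and its mean is at least $2c\lambda$ if $c$ is small. The Chernoff bound gives
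$$\Pr(D^c)\le Cr^{-d}\exp(-cr^{-2\kappa})\le CN^{-2}.$$
On $D$, every $x\in\Omega$ is served at scale $j_*$.

For $x\in\Omega$, write
$$s(x)=\operatorname{sign}\eta_0(x),\qquad \rho(x)=\big(|\eta_0(x)|/2A\big)^{1/\beta}.$$
On $\Omega\cap B(x,\rho(x))$, the function $s(x)\eta_0$ lies between $\frac12|\eta_0(x)|$ and $\frac32|\eta_0(x)|$. Consequently $s(x)\eta_i\ge\rho(x)^{\beta\gamma_i}/A$ there.

If $b\in\mathcal C_{j_*}$ has $\rho(b)\ge r$, it follows that $s(b)\eta_i\ge w_i^*(\rho(b)/r)^\kappa/A$ in its window. Thus on $D$,
$$s(b)\,\mathbb E\big[Z_b(w^*)\mid\text{locations, coins}\big]\ge c\sqrt\lambda\,(\rho(b)/r)^\kappa .\tag{3}$$

Divide the support into layers
$$\Omega_\ell=\{x\in\Omega:2^{\ell+2}r\le\rho(x)<2^{\ell+3}r\},\qquad\ell\ge0 .$$
A center $b$ serving $x\in\Omega_\ell$ at scale $j_*$ has $s(b)=s(x)$ and $c2^\ell r\le\rho(b)\le C2^\ell r$. Fix a constant $\ell_0\ge1$ large enough that $\rho(b)\ge r$ whenever $\ell\ge\ell_0$.

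**Lemma 7.** *Let $x\in\Omega_\ell$. The probability that $-s(x)$ is corroborated at a center serving $x$, at some scale $j\ge j_*$, is at most $2e^{-\ell^2}+(J+1)N^{-3}$.*

*Proof.* Condition on the locations, coins, and pilot labels. This fixes every list $\mathcal G_h$.

Suppose $b$ serves $x$ at scale $j\ge j_*$, and consider (1) with $k=\ell+j-j_*$. This value is allowed, since $2^\ell r\le1$ gives $k\le j$. Every window in the sum lies within distance $2r+2^\ell r+r/2\le\rho(x)$ of $x$. So every $-s(x)Z_{b'}(w)$ involved has nonpositive mean.

The windows are disjoint, and hence the terms are independent. By Lemma 5 and Markov's inequality, (1) holds for $-s(x)$ with probability at most $e^{-h^2/2}(e^{-k^2}+N^{-3})$. Sum over $h\ge3$ and $j_*\le j\le J$. $\square$

Let $M_\ell$ be the $\mathbb E_D$-expectation of the $\mu_0$-mass of those $x\in\Omega_\ell$ for which $s(x)$ is not corroborated at the center serving $x$ at scale $j_*$. If neither this failure nor the event of Lemma 7 occurs, then $\hat g(x)=s(x)$.

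By (M$_0$), points below layer $\ell_0$ contribute at most $Cr^{\beta(1+\alpha)}$ to the excess risk. On $\Omega_\ell$ we have $|\eta_0|\le C(2^\ell r)^\beta$, and $\mu_0(\Omega_\ell)\le C(2^\ell r)^{\alpha\beta}$. Since $\sum_\ell2^{\ell\beta(1+\alpha)}e^{-\ell^2}$ converges,
$$\mathbb E\,\mathcal E(\hat g)\le Cr^{\beta(1+\alpha)}+C\sum_{\ell\ge\ell_0}(2^\ell r)^\beta M_\ell .\tag{4}$$

### A.3 Proof of Theorem 1

All centers below belong to scale $j_*$. Put $K=r^{\alpha\beta-d}$, and let $S_\ell$ be the set of centers that serve some point of $\Omega_\ell$.

Condition (M) enters through a packing bound. Let $0<u\le\min(v,1)$. If $T\subseteq\{\rho\le v\}$ has pairwise distances greater than $u$, then
$$|T|\le Cv^{\alpha\beta}u^{-d}.\tag{5}$$
Indeed, the balls of radius $u/2$ around $T$ are disjoint, each has $\mu_0$-mass at least $cu^d$, and $|\eta_0|\le3Av^\beta$ on their intersections with $\Omega$.

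In particular, for $p\ge0$ at most $CK2^{p\alpha\beta}$ centers have $\rho\le2^pr$, and $|S_\ell|\le CK2^{\ell d}$. On $D$, a center with $\rho(b)\ge r$ satisfies, by (3) and sub-Gaussianity,
$$\mathbb E\big[e^{-|Z_b(w^*)|}\mid\text{locations, coins}\big]\le\exp\big(\tfrac12-c(\rho(b)/r)^\kappa\big).$$
Summing over dyadic ranges of $\rho$ gives
$$\Psi(\mathcal C_{j_*})\le CK,\qquad\Psi(S_\ell)\le CK\exp(-c2^{\kappa\ell})\quad(\ell\ge\ell_0).\tag{6}$$

**Lemma 8.** *Let $\ell\ge\ell_0$, and let $U_\ell$ count the $b\in S_\ell$ at which $s(b)$ is not corroborated. For every integer $h\ge\max(3,2\ell)$,*
$$\mathbb E_DU_\ell\le CKe^{-ch}+Ce^{4h}\big(K\exp(-c2^{\kappa\ell})+\Lambda_h\big).$$

*Proof.* Work at level $h$. Among the centers $b'$ in $B(b,2^kr)$, let $V_k(b)$ count the alarms for $s(b)$, and let $W_k(b)$ be the sum of $e^{-|Z_{b',h}|}$. The left side of (1) is $h^2V_k-e^{-h^2}W_k$.

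Suppose $b$ raises an alarm for $s(b)$, so that $V_k\ge1$. If also $V_k\ge e^{-h^2}W_k$ and $h^2V_k\ge4k^2$, then
$$h^2V_k-e^{-h^2}W_k\ge\tfrac34h^2V_k\ge h^2/2+k^2 .$$
So every center counted by $U_\ell$ is of one of four types.

*(i) It raises no alarm.* The number of these is at most $e^{4h}\sum_{b\in S_\ell}e^{-|Z_{b,h}|}$. By Lemma 6 and (6), the $\mathbb E_D$-expectation is at most
$$Ce^{4h}\big(K\exp(-c2^{\kappa\ell})+Ke^{-5h}+\Lambda_h\big).$$

*(ii) It raises an alarm for $-s(b)$.* Given the locations, coins, and pilot labels, this has probability at most $e^{5h-8h^2}$. The expected number is at most $CK2^{\ell d}e^{5h-8h^2}\le CKe^{-h}$.

*(iii) It raises the right alarm, but $V_k<e^{-h^2}W_k$ for some $k$.* Fix a sign, and give each such center of that sign a ball witnessing the inequality. Repeatedly select a largest ball whose center is not yet covered. The selected balls cover all these centers.

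No point lies in more than $2^d$ selected balls. Otherwise two of their centers would lie in the same closed orthant around that point, and the earlier ball would contain the later center.

Summing the inequality over the selected balls, and over both signs, bounds the number of type (iii) centers by $2^{d+1}e^{-h^2}\sum_be^{-|Z_{b,h}|}$. By Lemma 6 and (6), its $\mathbb E_D$-expectation is at most $Ce^{-h^2}(K+\Lambda_h)$.

*(iv) It raises the right alarm, but $h^2V_k<4k^2$ for some $k\le j_*$.* Then $k>h/2\ge\ell$ and $V_k<k^2$. Apply (5) to a maximal subset of $S_\ell$ with pairwise distances greater than $2^{k-1}r$. This covers $S_\ell$ by at most $CK2^{-k(d-\alpha\beta)}$ balls of diameter $2^kr$.

Each such ball contains fewer than $k^2$ centers of each sign that fail at this $k$, because any one of them counts all the others in its $V_k$. Since $\alpha\beta<d$, the number of type (iv) centers is at most
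$$CK\sum_{k>h/2}k^22^{-k(d-\alpha\beta)}\le CKe^{-ch}.$$

Adding the four bounds proves the lemma. $\square$

We now choose $h$ to obtain
$$\mathbb E_DU_\ell\le CK4^{-\ell}.\tag{7}$$
Fix an integer $a\ge3$ with $e^{-ca}\le1/4$, where $c$ is the constant in Lemma 8. Put $H=4e^{9a}$ and $c'=\kappa\ln2/(4\ln H)\le1/2$.

We have $K\ge cN^{(d-\alpha\beta)/(d+2\bar\gamma)}$ and $\ln|\mathcal G|=(m+1)\ln(J+2)$. So if the exponent in the hypothesis $m\le N^c$ is small enough, then $\ln|\mathcal G|\le K^{c'}$ for large $N$. There are two cases.

- If $H^\ell\le\sqrt K$, take $h=a\ell$. Then $e^{4h}\Lambda_h\le4e^{9a\ell}\sqrt K\le4K4^{-\ell}$.
- If $H^\ell>\sqrt K$, take $h=a\ell+\lceil2^{\kappa\ell/2}\rceil$. Then $h\ge K^{c'}\ge\ln|\mathcal G|$, so $\Lambda_h=0$.

In both cases $e^{-ch}\le4^{-\ell}$ and $e^{4h}\exp(-c2^{\kappa\ell})\le C4^{-\ell}$. This proves (7).

A center serves a set of mass at most $Cr^d$, so $M_\ell\le Cr^{\alpha\beta}4^{-\ell}$. Substituting into (4) and using $\beta\le1$ proves the theorem. $\square$

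### A.4 Proof of Theorem 2

Take $h=\lceil4\sqrt{\ln N}\rceil$. Once $N$ is large in terms of $m$, we have $\mathcal G_h=\mathcal G$. An alarm at this level is automatically corroborated, because
$$h^2-Ne^{-h^2}\ge h^2/2+3\ln N .$$

Enlarge $\ell_0$ so that the right side of (3) is at least $8h$ for every center serving a layer $\ell\ge\ell_0$. For such a center to miss the right alarm, either $s(b)Z_b(w^*)<4h$, or $-s(b)Z_b(w)\ge4h$ for some $w$. On $D$, this has conditional probability at most $(1+e^{5h})e^{-8h^2}\le N^{-2}$.

Hence $M_\ell\le N^{-2}\mu_0(\Omega_\ell)$. Since $2^\ell r\le1$ for every nonempty layer, (4) gives the result. $\square$

## B Proofs of the lower bounds

In every construction, all marginals equal the uniform distribution $\mu$ on a perforated set. To *perforate* a cube at side $r$, divide it into cubes of side $r$ and keep the concentric cube of side $r/2$ in each. The kept cubes are at least $r/2$ apart. After one or two rounds of perforation, the support condition holds with $A$ depending only on $d$.

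Two labels with means $a,b\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(a-b)^2$.

### B.1 Proof of Theorem 3

Let $r$ be the largest power of two not exceeding $c_1r_1$, for a small constant $c_1$. Perforate $[0,1]^d$ at side $r$, and call the kept cubes *pieces*. Let $u(x)\in\{r,2r,\dots,1\}$ be the largest coordinate attained in the grid cube containing $x$. Then $\mu(u\le v)\le v^d$, and $u$ is $3$-Lipschitz on $\Omega$.

Set $|\eta_0|=\max(r^\beta,u^{d/\alpha})$, or $|\eta_0|=r^\beta$ if $\alpha=0$. Give independent uniform signs to the pieces with $u^d\le r^{\alpha\beta}$, and a positive sign to the rest. Let $\eta_i=\operatorname{sign}(\eta_0)|\eta_0|^{\gamma_i}$.

Condition (M) holds because $\mu(u\le v)\le v^d$. The function $|\eta_0|$ is $\beta$-Hölder because $d/\alpha\ge\beta$. A change of sign adds at most $2r^\beta$ over a distance of at least $r/2$, so $\eta_0$ is $\beta$-Hölder too.

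The pieces with random signs have total mass at least $2^{-d}r^{\alpha\beta}$, and $|\eta_0|=r^\beta$ on them. If $c_1$ is small, flipping one sign changes the law of the data by a divergence of at most
$$C\sum_in_ir^{d+2\beta\gamma_i}\le Cc_1^d\le\tfrac12 .$$
By Pinsker's inequality, any rule errs at each point of these pieces with probability at least $1/4$, averaged over the signs. Its average excess risk is therefore at least $cr^{\beta(1+\alpha)}$. $\square$

### B.2 Proof of Theorem 4

Let $r$ be the largest power of two with $nr^{d+2\gamma\beta}\le\theta\ln n$, where $\theta>0$ is chosen at the end. For large $n$, we have $r\ge n^{-1/(2\gamma\beta+d)}$. Write
$$\epsilon'=n^{-\beta'(1+\alpha)/(2\gamma'\beta'+d)} .$$

In each case we construct a possibly random triple $(I,I',X)$, consisting of instances $I\in\mathcal P$ and $I'\in\mathcal P'$ and a query $X$. Let $p$ and $p'$ be the probabilities that $g(X)=-1$ when the data come from $I$ and from $I'$ respectively. We will show that, for some $\zeta>0$ independent of $\theta$,
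$$\sup_{\mathcal P}\mathbb E\,\mathcal E(g)\ge r^{\beta(1+\alpha)}(1-p),\qquad
\sup_{\mathcal P'}\mathbb E\,\mathcal E(g)\ge cn^\zeta\epsilon'p' .\tag{8}$$

**Construction for (a).** Let $\nu=\gamma\beta/(\gamma'\beta')$, and let $R$ be the power of two in $(r^\nu/2,r^\nu]$. Perforate the unit cube at side $R$, and then perforate each kept cube at side $r$. This gives $R^{-d}$ *blocks* of mass $R^d$, each made of *pieces* of mass $(2r)^d$.

Put $q=\lceil r^{\alpha\beta-d}\rceil$ and $q'=\lceil R^{\alpha\beta'-d}\rceil$. Both are $o(R^{-d})$, because $d-\alpha\beta<\nu d$ and $\alpha>0$. Draw distinct blocks $T_1,\dots,T_q,T'_2,\dots,T'_{q'}$ uniformly at random. Draw a uniform piece $B_k$ in each $T_k$, and draw $X$ uniformly from $B_1$.

- In $I$, the target has $\eta_0=-r^\beta$ on $B_1\cup\dots\cup B_q$ and $\eta_0=0$ elsewhere. The source has $\eta_1=-r^{\gamma\beta}$ on these pieces and $\eta_1=r^{\gamma\beta}$ elsewhere.
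- In $I'$, the target has $\eta_0=R^{\beta'}$ on $T_1\cup T_2'\cup\dots\cup T'_{q'}$ and $\eta_0=0$ elsewhere. The source is as in $I$, except that $\eta_1=r^{\gamma\beta}$ on $B_1$.

The gaps between pieces and between blocks give smoothness. The relative signal condition holds because $R^{\beta'\gamma'}\le r^{\gamma\beta}$. The set $\{\eta_0\ne0\}$ has mass in $[r^{\alpha\beta},2^{d+1}r^{\alpha\beta}]$ under $I$, and in $[R^{\alpha\beta'},2R^{\alpha\beta'}]$ under $I'$. So (M$_0$) holds.

By symmetry, given either one of the two instances, $X$ is uniform on that instance's set $\{\eta_0\ne0\}$. The average excess risks are therefore at least $r^{\beta(1+\alpha)}(1-p)$ and $R^{\beta'(1+\alpha)}p'$. This gives (8), since
$$R\ge\tfrac12n^{-1/(2\gamma'\beta'+d/\nu)}\qquad\text{and}\qquad\nu<1 .$$

**Construction for (b).** Perforate the unit cube at side $r$, and define $u$ as in B.1. Let $X$ be uniform on the corner piece $B_1=\{u=r\}$, and put $R=r^{\gamma/\gamma'}$.

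- In $I$, let $|\eta_0|=u^\beta$ and $|\eta_1|=u^{\beta\gamma}$. Both functions are negative on $B_1$ and positive elsewhere.
- In $I'$, let $\eta_0=\max(R,u)^\beta$ and $\eta_1=u^{\beta\gamma}$.

Smoothness and (M) hold as in B.1. The relative signal condition holds in $I'$ because $\max(R,u)^{\gamma'}\le u^\gamma$.

Errors on $B_1$ alone cost $r^{\beta+d}(1-p)$ and $R^\beta r^dp'$ respectively, and $\beta+d=\beta(1+\alpha)$. Moreover,
$$\frac{\beta\gamma/\gamma'+d}{2\gamma\beta+d}<\frac{\beta+d}{2\gamma'\beta+d},$$
since cross-multiplication reduces this to $\beta d(\gamma'-\gamma)(2-1/\gamma')<0$. This again gives (8).

**Change of measure.** In both constructions, the two sources differ only on $B_1$. The two targets differ only where both have magnitude at most $r^\beta+R^{\beta'}$, which is polynomially small in $n$. If $\delta$ is small and $n$ is large, the laws of the data under $I$ and $I'$ thus have divergence at most
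$$C_d\,nr^{d+2\gamma\beta}+Cn_0(r^\beta+R^{\beta'})^2\le C_d\,\theta\ln n+1 .$$
The same bound holds for the joint laws of the data and $(I,I',X)$. Applying the data processing inequality to the event $g(X)=-1$ gives
$$p\ln(1/p')\le C_d\,\theta\ln n+1+\ln2 .$$

Take $\delta<\zeta/2$ and $\theta=\delta/(4C_d)$. The hypothesis of the theorem and (8) give $p'\le n^{-\delta}$ for large $n$, and hence $p\le1/2$. The first inequality in (8) now yields
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(g)\ge\tfrac12r^{\beta(1+\alpha)}\ge c\Big(\frac{\ln n}{n}\Big)^{\frac{\beta(1+\alpha)}{2\gamma\beta+d}} .\qquad\square$$
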